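# Optimal Dynamic Portfolio Selection with Constraints: Worst-Case Multi-Period Mean-Variance Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analytical solution of Li and Ng to the multi-period mean-variance problem uses only means and covariances, but allows no portfolio constraints. This paper keeps that information and adds constraints on the amounts invested. A policy is judged by its worst case over all return laws with the given conditional means and covariances.

The problem is solved exactly in two situations. In the first, no riskless asset is needed, and the constraint sets are either sums of a subspace and a bounded set, or are bounded below in a market satisfying a sign condition. They need not be convex. An affine policy is then optimal among all policies, and the efficient frontier is that of a deterministic program with quadratic cost. In the second, there is a riskless asset and the constraints are arbitrary closed cones. The policy and the frontier are then given in closed form.

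For convex constraints of these kinds, the minimum variance obtained at an interior mean is also the exact supremum of the minimum variances under fully known laws. Without constraints, the theorem of Li and Ng is recovered.

**Key Words:** Multi-period portfolio selection, mean-variance formulation, portfolio constraints, moment information.

## 1 Introduction

The mean-variance model of Markowitz [15] was solved analytically for many periods by Li and Ng [14]. They assumed independent returns with known means and covariances, and obtained an affine optimal policy and a parabolic frontier. They left the constrained formulation as a subject for further research.

The unconstrained problem is now understood for dependent returns, through Schweizer [18] and, without a riskless asset, Černý, Czichowsky and Kallsen [3]. With a riskless asset and cone constraints, semi-analytical solutions were found by Cui et al. [6] for no shorting, by Cui, Li and Li [7] for convex cones, by Czichowsky and Schweizer [9] for semimartingales, and by Gao et al. [10] for factor models. More general constraints have been treated by duality (Labbé and Heunis [13]) and by simulation (Cong and Oosterlee [5]). These constrained solutions require the whole law of the returns. Calafiore [2] needs only two moments, but restricts the search to affine policies in advance. Hai, Loeper and Nam [11] study a robust multi-period model with Wasserstein ambiguity.

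To our knowledge, the best performance that a constrained investor can guarantee from the data of [14] has not been determined. This paper proves an outer bound on that performance for arbitrary closed constraint sets. It then shows that the bound is attained in three cases:

- bounded positions combined with unrestricted ones, with or without a riskless asset;
- positions bounded below, under a sign condition on the moments, with or without a riskless asset;
- arbitrary closed cones, with a riskless asset.

Convexity is not required, so lot sizes and cardinality limits can be included in the first two cases, and cardinality limits in the third. For convex cones, the result gives the sharp bound, in terms of two conditional moments, on known-law frontiers of the kind computed in [6], [7], [9] and [10].

The scope has two limits. The constraint sets do not depend on wealth, so a ban on borrowing is not covered. The constrained optimum for one fully specified law is, in general, bounded here but not computed. Example 4 shows that two moments do not determine it.

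Several ideas are borrowed. The rare large jumps of Lemma 1 are familiar from moment bounds; see Popescu [17] and especially Chen, He and Zhang [4], who apply such bounds to robust portfolio selection. Splitting wealth into a mean and a deviation follows [2] and the mean-field formulation of Cui, Li and Li [8]. Two-piece quadratic value functions appear in [6], [7] and [9]. Carrying a promised expectation as a state variable follows Bouchard, Elie and Touzi [1]. Optimality of affine policies in distributionally robust control is studied by Taşkesen et al. [20] and, for constrained linear control, by Murthy and Padmanabhan [16]. The text of [16] was not available for a detailed comparison.

Section 2 formulates the problem, Section 3 states the solution, and Section 4 derives it. Section 5 treats cones with a riskless asset. Section 6 extends the solution to utility functions and intermediate dates. Examples follow in Section 7 and conclusions in Section 8.

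## 2 Mean-Variance Formulation with Portfolio Constraints

There are $n+1$ securities, with return vector $e_t=(e_t^0,\dots,e_t^n)'$ in period $t=0,\dots,T-1$. Put $P_t=(e_t^1-e_t^0,\dots,e_t^n-e_t^0)'$. The investor starts with wealth $x_0$, holds amounts $u_t\in\mathbb R^n$ in securities $1,\dots,n$, and keeps the balance in security 0. Thus

$$x_{t+1}=e_t^0x_t+P_t'u_t,\qquad u_t\in U_t, \tag{1}$$

where each $U_t\subseteq\mathbb R^n$ is a given nonempty closed set.

The data are mean vectors $\bar e_t$ and covariance matrices $S_t$. As in [14], $S_t+\bar e_t\bar e_t'$ is assumed positive definite. Let $\mathcal F_t$ be generated by $e_0,\dots,e_{t-1}$, and let $\mathcal M$ be the set of laws $Q$ of the return sequence such that

$$E_Q(e_t\mid\mathcal F_t)=\bar e_t,\qquad Cov_Q(e_t\mid\mathcal F_t)=S_t\qquad\text{for all }t. \tag{2}$$

Every model of [14] with these data belongs to $\mathcal M$. As there, the support of the returns is not restricted. The conditions (2) are linear in $Q$, so $\mathcal M$ is convex. The subscript $Q$ is dropped when it is clear or immaterial. Define

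$$g_t(x,u)=E(e_t^0x+P_t'u),\qquad q_t(x,u)=Var(e_t^0x+P_t'u),\qquad p_t=E(P_t).$$

A *policy* chooses $u_t\in U_t$ as a Borel function of $(e_0,\dots,e_{t-1})$. Positive definiteness gives a constant $\rho>0$ with

$$E(x_{t+1}^2\mid\mathcal F_t)\ge\rho\,(x_t^2+|u_t|^2). \tag{3}$$

Hence a bound on $E(x_T^2)$ bounds the second moments of all $x_t$ and $u_t$. A policy is *admissible* if $x_T$ is square integrable under every $Q\in\mathcal M$ and $\sup_QVar_Q(x_T)<\infty$.

For $\sigma\ge0$, $\epsilon\in\mathbb R$ and $w>0$, the three problems of [14] become the following problems over admissible policies, with $Q$ ranging over $\mathcal M$:

$$
\begin{aligned}
(P1(\sigma)):&\quad\max\ \inf_QE_Q(x_T)\quad\text{s.t. }\sup_QVar_Q(x_T)\le\sigma,\\
(P2(\epsilon)):&\quad\min\ \sup_QVar_Q(x_T)\quad\text{s.t. }\inf_QE_Q(x_T)\ge\epsilon,\\
(E(w)):&\quad\max\ \inf_Q\,[E_Q(x_T)-wVar_Q(x_T)].
\end{aligned}
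$$

Efficiency refers to the pair formed by the worst mean and the worst variance. For comparison, an investor who knows $Q$ has the minimum variance

$$F_Q(z)=\inf\{Var_Q(x_T):E_Q(x_T)=z\},$$

taken over all policies with $E_Q(x_T^2)<\infty$. An infimum over the empty set is $+\infty$.

## 3 Analytical Solution to the Constrained Formulation

The results are stated here and proved in Section 4.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. Starting from $c_T^+=c_T^-=1$, define backward in time

$$\psi_t(x)=c_t^+x_+^2+c_t^-x_-^2,\qquad c_t=\max(c_t^+,c_t^-),$$

$$\varphi_t(x)=\inf_{u\in U_t}\big[\psi_{t+1}(g_t(x,u))+c_{t+1}q_t(x,u)\big],\qquad c_t^\pm=\liminf_{x\to\pm\infty}\frac{\varphi_t(x)}{x^2}. \tag{4}$$

Using one fixed $u$ in (4) shows that these numbers are finite. The weight $c_t$ measures the terminal cost of a very large wealth surprise at time $t$, in the direction that is harder to correct.

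A *plan* is a deterministic sequence $(m,\bar u)$ with

$$m_0=x_0,\qquad m_{t+1}=g_t(m_t,\bar u_t),\qquad\bar u_t\in U_t.$$

Its cost, and the least cost of reaching $z$, are

$$C(m,\bar u)=\sum_{t=0}^{T-1}c_{t+1}q_t(m_t,\bar u_t),\qquad F(z)=\inf\{C(m,\bar u):m_T=z\}. \tag{5}$$

The *nominal plan* of a policy consists of its wealth and its decisions along the path $e_t=\bar e_t$, $t=0,\dots,T-1$.

**Theorem 1** *Let an admissible policy have nominal plan $(m,\bar u)$. There are laws $Q_j\in\mathcal M$ such that*

$$E_{Q_j}(x_T)\to m_T,\qquad\liminf_jVar_{Q_j}(x_T)\ge C(m,\bar u).$$

Thus no policy guarantees more than its nominal plan, whatever the constraint sets.

To attain this bound, choose linear subspaces $L_t$ with $U_t+L_t=U_t$. The choice $L_t=\{0\}$ is always allowed. Let $K_t$ minimize $E[(e_t^0-P_t'k)^2]$ over $k\in L_t$, and define

$$Z_t=e_t^0-P_t'K_t,\qquad a_t=E(Z_t),\qquad A_t=E(Z_t^2)>0,\qquad b_t=E(Z_tP_t).$$

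The vector $b_t$ is orthogonal to $L_t$. Consider two conditions.

**(A)** For $t=1,\dots,T-1$, the function $b_t'u$ is bounded on $U_t$.

**(B)** For $t=1,\dots,T-1$, $a_t\ge0$ and $b_t'u$ is bounded below on $U_t$.

Condition (A) holds in every market if each $U_t$ is the sum of $L_t$ and a bounded set. Condition (B) holds with $L_t=\{0\}$ if positions are bounded below, $E(e_t^0)\ge0$, and $E(e_t^0P_t)\ge0$ componentwise. With a riskless asset of positive return, this sign condition says that risk premia are nonnegative.

**Theorem 2** *Assume (A) or (B). Then $c_t=\prod_{k=t}^{T-1}A_k$ for $1\le t\le T$. For every plan $(m,\bar u)$, the policy*

$$u_t^*=\bar u_t-K_t(x_t-m_t) \tag{6}$$

*is admissible and satisfies*

$$E_Q(x_T)=m_T,\qquad Var_Q(x_T)=C(m,\bar u)\qquad\text{for every }Q\in\mathcal M. \tag{7}$$

*Each of $(P1(\sigma))$, $(P2(\epsilon))$ and $(E(w))$ therefore has the same value as the problem over plans in which the mean is replaced by $m_T$ and the variance by $C$. Formula (6) turns an optimal plan into an optimal policy. The efficient frontier consists of the nondominated pairs $(m_T,C)$.*

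For polyhedral $U_t$, computing $F(z)$ is a convex quadratic program in $nT$ variables. The plan is computed before investment starts, and feedback acts only in the unrestricted directions $L_t$. In particular, if all positions are bounded, however loosely, feedback cannot improve the guarantee.

The next theorem relates $F$ to the problem with a known law.

**Theorem 3**

*(i) Suppose that all $U_t$ are convex and that $b_t'u$ is constant on $U_t$ for $t\ge1$. Under any $Q\in\mathcal M$, every square integrable policy is matched by a policy (6) with the same mean and no greater variance. In particular, $F_Q=F$.*

*(ii) Suppose that all $U_t$ are convex and that $z$ is interior to $\{F<\infty\}$. Then $\sup_{Q\in\mathcal M}F_Q(z)\ge F(z)$, with equality under (A) or (B).*

*(iii) Assume (A). There is a constant $\kappa$ such that, for every $\delta\in(0,1)$, one law in $\mathcal M$ with independent returns has the following property. Every policy that is square integrable under this law satisfies, with $(m,\bar u)$ its nominal plan,*

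$$Var(x_T)\ge(1-\sqrt\delta)^{2T+1}C(m,\bar u)-\kappa\sqrt\delta,\qquad(E(x_T)-m_T)^2\le\frac{\delta\,Var(x_T)}{1-\delta}.$$

*Hence, under (A), Theorem 2 remains true when $\mathcal M$ is restricted to independent returns.*

The theorem of Li and Ng is the case $U_t=L_t=\mathbb R^n$ of Theorems 2 and 3(i). Indeed, $b_t=0$ in that case. Put $l_t=\bar u_t+K_tm_t$, $r_t=\prod_{k>t}a_k$, $\mu=\prod_ta_t$ and $\tau=\prod_tA_t$. Under (6), $x_{t+1}=Z_tx_t+P_t'l_t$, so that

$$m_T=\mu x_0+\sum_tr_tp_t'l_t,\qquad C+m_T^2=\tau x_0^2+\sum_tc_{t+1}\,l_t'E(P_tP_t')l_t.$$

Let $B_t=p_t'E(P_tP_t')^{-1}p_t$ and $\nu=\frac12\sum_tr_t^2B_t/c_{t+1}$, and suppose $\nu>0$, as the formulas of [14] require. The Cauchy–Schwarz inequality gives the optimal plan for $m_T=z$ and its cost:

$$l_t=\frac{z-\mu x_0}{2\nu}\,\frac{r_t}{c_{t+1}}\,E(P_tP_t')^{-1}p_t,\qquad F(z)=\tau x_0^2+\frac{(z-\mu x_0)^2}{2\nu}-z^2.$$

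These are the policy and the frontier of [14].

## 4 Derivation of the Analytical Solution

The outer bound comes from laws under which returns nearly always equal their means, while the variance is carried by rare jumps. Let $\Omega_t$ be the event that $e_s=\bar e_s$ for all $s<t$.

**Lemma 1** *Fix $t$, $x$ and $u$, and put $Y=e_t^0x+P_t'u$. There are finitely supported laws $R_N$ of $e_t$, with mean $\bar e_t$ and covariance $S_t$, such that $R_N(e_t=\bar e_t)\ge1-1/N$ and*

$$\liminf_{N\to\infty}E_{R_N}\big[\psi_{t+1}(Y)\,1_{\{e_t\ne\bar e_t\}}\big]\ge c_{t+1}q_t(x,u).$$

**Proof** Write $Y=h'e_t$. Suppose $c_{t+1}=c_{t+1}^+$; the other case follows by reversing signs. Let $f_0,\dots,f_n$ be the columns of $S_t^{1/2}$, with signs changed so that $h'f_k\ge0$. Then $\sum_kf_kf_k'=S_t$ and $\sum_k(h'f_k)^2=q_t(x,u)$.

Let $\eta$ take the values $N,-1,0$ with probabilities $\frac1{N(N+1)},\frac1{N+1},1-\frac1N$. It has mean 0 and variance 1. Let $k$ be uniform on $\{0,\dots,n\}$ and independent of $\eta$. The law $R_N$ of $\bar e_t+\sqrt{n+1}\,\eta f_k$ has the required moments.

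The outcomes with $\eta=N$ and $h'f_k>0$ have $e_t\ne\bar e_t$, and they contribute

$$\sum_{k:\,h'f_k>0}\frac{\psi_{t+1}\big(g_t(x,u)+\sqrt{n+1}\,N\,h'f_k\big)}{(n+1)N(N+1)}\longrightarrow c_{t+1}q_t(x,u).$$

All other contributions are nonnegative. Q.E.D.

**Lemma 2** *Let $\gamma\in\mathbb R$, and consider any policy, not necessarily measurable or admissible, with nominal plan $(m,\bar u)$. There are finitely supported $Q_j\in\mathcal M$ such that $Q_j(\Omega_T)\to1$ and*

$$\liminf_jE_{Q_j}(x_T-\gamma)^2\ge(m_T-\gamma)^2+C(m,\bar u).$$

**Proof** We first prove a claim by backward induction on $t=T,\dots,1$. For each $\delta\in(0,1)$ there is $M\ge0$ with the following property. For every wealth $x_t=x$ and every policy from time $t$ onward, some finitely supported law of the remaining returns satisfies (2) and

$$E(x_T-\gamma)^2\ge(1-\delta)\psi_t(x)-M. \tag{8}$$

For $t=T$ this follows from $(x-\gamma)^2\ge(1-\delta)x^2-\gamma^2/\delta$.

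Let $t<T$, and let $u$ be the first decision. By Lemma 1 and (4),

$$\liminf_NE_{R_N}\psi_{t+1}(Y)\ge\psi_{t+1}(g_t(x,u))+c_{t+1}q_t(x,u)\ge\varphi_t(x).$$

Choose $N$ with $E_{R_N}\psi_{t+1}(Y)\ge\varphi_t(x)-1$. After each value of $e_t$, append the law supplied by the claim at time $t+1$ for $\delta/2$, whose constant we call $M'$. Then

$$E(x_T-\gamma)^2\ge(1-\delta/2)(\varphi_t(x)-1)-M'.$$

Since $\varphi_t\ge0$, the definition of $c_t^\pm$ gives $M''$ with $\varphi_t\ge(1-\delta/2)\psi_t-M''$ on $\mathbb R$. This proves (8), with a constant independent of $x$ and of the policy.

Now fix $\delta$ and take one $M$ for all $t$. Build a law $Q\in\mathcal M$ as follows. On $\Omega_t$, draw $e_t$ from the law $R_N$ that Lemma 1 associates with $(m_t,\bar u_t)$. After the first $t$ with $e_t\ne\bar e_t$, continue with the law given by the claim at time $t+1$. Then $Q(\Omega_t)\ge(1-1/N)^t$, and

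$$
\begin{aligned}
E_Q(x_T-\gamma)^2\ge{}&Q(\Omega_T)(m_T-\gamma)^2\\
&+\sum_tQ(\Omega_t)\Big\{(1-\delta)E_{R_N}\big[\psi_{t+1}(e_t^0m_t+P_t'\bar u_t)1_{\{e_t\ne\bar e_t\}}\big]-\frac MN\Big\}.
\end{aligned}
$$

As $N\to\infty$, the lower limit of the right side is at least $(m_T-\gamma)^2+(1-\delta)C$. Take $\delta_j\to0$ and then $N_j$ large enough. Q.E.D.

**Proof of Theorem 1** The variable $x_T-m_T$ vanishes on $\Omega_T$. If $Q(\Omega_T)\ge1-\delta$, the Cauchy–Schwarz inequality therefore gives

$$(E_Q(x_T)-m_T)^2\le\delta E_Q(x_T-m_T)^2,\qquad Var_Q(x_T)\ge(1-\delta)E_Q(x_T-m_T)^2. \tag{9}$$

Apply Lemma 2 with $\gamma=m_T$. By admissibility and (9), $E_{Q_j}(x_T-m_T)^2$ is bounded. Both assertions now follow from (9). Q.E.D.

**Lemma 3** *Under (A) or (B), $c_t=c_t^+=\prod_{k=t}^{T-1}A_k$ for $1\le t\le T$. Under (A), $c_t^-$ has the same value.*

**Proof** Use backward induction, and write $c=c_{t+1}$. Since $U_t+L_t=U_t$, we may substitute $u=v-K_tx$ with $v\in U_t$ in (4). The next wealth is then $Y=Z_tx+P_t'v$. Fixing $v$ gives $\varphi_t(x)\le cE(Y^2)$, so $c_t^\pm\le cA_t$.

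Under (A), $\psi_{t+1}(y)=cy^2$. The expression minimized in (4) is therefore

$$cE(Y^2)\ge c\,(A_tx^2+2x\,b_t'v).$$

Since $b_t'v$ is bounded, $c_t^\pm\ge cA_t$.

Under (B), let $x>0$. The expression minimized in (4) is at least $c[(EY)_+^2+Var(Y)]$. Because $a_tx\ge0$,

$$(EY)_+^2\ge2a_tx\,EY-a_t^2x^2.$$

Also $Var(Y)\ge2Cov(Y,Z_tx)-Var(Z_tx)$. Adding the two inequalities gives

$$(EY)_+^2+Var(Y)\ge2xE(YZ_t)-A_tx^2=A_tx^2+2x\,b_t'v.$$

Since $b_t'v$ is bounded below, $c_t^+\ge cA_t$. Q.E.D.

Three of the remaining proofs share one decomposition. Given a plan, a law in $\mathcal M$ and a square integrable policy, put

$$y_t=x_t-m_t,\qquad v_t=u_t-\bar u_t+K_ty_t,$$

$$\zeta_t=Z_ty_t+P_t'v_t,\qquad\xi_t=e_t^0m_t+P_t'\bar u_t-m_{t+1}.$$

Then $y_{t+1}=\zeta_t+\xi_t$. Given $\mathcal F_t$, the variable $\xi_t$ has mean 0 and second moment $\bar q_t=q_t(m_t,\bar u_t)$. Using $b_t'K_t=0$, we obtain

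$$E(y_{t+1}^2)=E(\zeta_t^2)+2E(\zeta_t\xi_t)+\bar q_t, \tag{10}$$

$$E(\zeta_t^2)\ge A_tE(y_t^2)+2E[y_t\,b_t'(u_t-\bar u_t)]. \tag{11}$$

By (2), $E(\zeta_t\xi_t\mid\mathcal F_t)$ is a fixed linear function of $(y_t,v_t)$. Hence

$$E(\zeta_t\xi_t)=0\quad\text{whenever }E(y_t)=0\text{ and }E(v_t)=0. \tag{12}$$

**Proof of Theorem 2** Lemma 3 gives the weights. Policy (6) takes values in $U_t$ because $K_t\in L_t$, and it is square integrable by induction. It has $v_t=0$, so $E(y_{t+1})=a_tE(y_t)$, and all $E(y_t)$ vanish. By (10) and (12),

$$E(y_{t+1}^2)=A_tE(y_t^2)+\bar q_t.$$

This proves (7) and admissibility. By Theorem 1, replacing an admissible policy by the policy (6) of its nominal plan preserves feasibility in each of the three problems and does not worsen the objective. The remaining statements follow. Q.E.D.

**Proof of Theorem 3**

(i) Condition (A) holds. Given a policy, take $m_t=E_Q(x_t)$ and $\bar u_t=E_Q(u_t)$. This is a plan because $U_t$ is closed and convex. The last term of (11) vanishes, and (12) applies. Thus $E(y_{t+1}^2)\ge A_tE(y_t^2)+\bar q_t$, and so $Var_Q(x_T)\ge C(m,\bar u)$. Now use (7).

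(ii) The function $F$ is convex, so it has a subgradient $\lambda$ at $z$. Put $\gamma=z+\lambda/2$. Then $z$ minimizes $F(\cdot)+(\cdot-\gamma)^2$, and hence

$$(m_T-\gamma)^2+C(m,\bar u)\ge\Phi:=F(z)+(z-\gamma)^2\quad\text{for every plan.} \tag{13}$$

Let $\mathcal M_f$ be the convex set of finitely supported laws in $\mathcal M$. Regard a policy $\pi$, measurable or not, as a family of decisions indexed by histories, and put $\ell(\pi,Q)=E_Q(x_T-\gamma)^2$. For $Q\in\mathcal M_f$, this is a continuous convex function of finitely many decisions, so measurability does not affect its infimum.

Take any real $\theta>\sup_{Q\in\mathcal M_f}\inf_\pi\ell(\pi,Q)$, and let $\Pi_Q=\{\pi:\ell(\pi,Q)\le\theta\}$. The minimax theorem [19] permits the exchange of infimum and supremum for a continuous convex-concave function on two convex sets, one of which is compact. For $Q_1,\dots,Q_k\in\mathcal M_f$, with $\omega$ ranging over the simplex, it gives

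$$\inf_\pi\max_i\ell(\pi,Q_i)=\sup_\omega\inf_\pi\ell\Big(\pi,\sum_i\omega_iQ_i\Big)<\theta.$$

The sets $\Pi_Q$ thus have the finite intersection property, and some ultrafilter contains them all.

By (3), the decision at any history charged by $Q$ is bounded on $\Pi_Q$. It therefore converges along the ultrafilter to a point of the closed set $U_t$. Define $\pi^*$ by these limits, and arbitrarily at histories charged by no $Q\in\mathcal M_f$. By continuity, $\ell(\pi^*,Q)\le\theta$ for all $Q\in\mathcal M_f$. Lemma 2 and (13) give $\theta\ge\Phi$.

It follows that $\sup_{Q\in\mathcal M_f}\inf_\pi\ell(\pi,Q)\ge\Phi$. Since $F_Q(z)\ge\inf_\pi\ell(\pi,Q)-(z-\gamma)^2$, we obtain $\sup_QF_Q(z)\ge F(z)$. Under (A) or (B), (7) gives the reverse inequality.

(iii) Take a product of laws from Lemma 1, for any fixed $(x,u)$, with $N\ge T/\delta$. Then $\Omega_T$ has probability at least $1-\delta$. Apply the decomposition to the nominal plan, so that $y_t$ and $\zeta_t$ vanish on $\Omega_t$. Let $\kappa_t$ be the oscillation of $b_t'u$ on $U_t$ for $t\ge1$. Since $y_0=0$, we may put $\kappa_0=0$.

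The Cauchy–Schwarz inequality gives

$$2\big|E[y_tb_t'(u_t-\bar u_t)]\big|\le2\kappa_t\sqrt{\delta E(y_t^2)}\le\sqrt\delta\,\big[A_tE(y_t^2)+\kappa_t^2/A_t\big].$$

Because $\Omega_t\in\mathcal F_t$, we have $E(\xi_t^21_{\Omega_t^c})\le\delta\bar q_t$. Hence

$$2|E(\zeta_t\xi_t)|\le2\sqrt{\delta\,\bar q_tE(\zeta_t^2)}\le\sqrt\delta\,\big[E(\zeta_t^2)+\bar q_t\big].$$

Substitution into (10) and (11) yields

$$E(y_{t+1}^2)\ge(1-\sqrt\delta)^2\big[A_tE(y_t^2)+\bar q_t\big]-\sqrt\delta\,\kappa_t^2/A_t.$$

Iterating, $E(y_T^2)\ge(1-\sqrt\delta)^{2T}C-\kappa\sqrt\delta$, where $\kappa=\sum_tc_{t+1}\kappa_t^2/A_t$. Both stated inequalities follow from (9). Letting $\delta\to0$ gives Theorem 1 with independent returns, and the proof of Theorem 2 applies unchanged. Q.E.D.

## 5 Investment Situations with One Riskless Asset and Cone Constraints

In this section $e_t^0=s_t>0$ is riskless, and each $U_t$ is a closed cone, not necessarily convex. Conditions (A) and (B) may both fail, but the bound of Theorem 1 is still attained.

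The matrix $\Sigma_t=Cov(P_t)$ is positive definite. Otherwise a nonzero combination of the excess returns would be constant, hence a multiple of $e_t^0$, contrary to the assumption of Section 2. Put $\Gamma_t=\prod_{k=t}^{T-1}s_k$ and

$$\alpha_t=\max_{u\in U_t,\ u'\Sigma_tu\le1}(p_t'u)_+^2,\qquad\beta_t=\max_{u\in U_t,\ u'\Sigma_tu\le1}(p_t'u)_-^2.$$

These are the best squared Sharpe ratios available for raising and for lowering expected wealth. Rescaling the maximizers gives $k_t^\pm\in U_t$ with

$$p_t'k_t^+=(k_t^+)'\Sigma_tk_t^+=\alpha_t,\qquad-p_t'k_t^-=(k_t^-)'\Sigma_tk_t^-=\beta_t.$$

Starting from $G_T=H_T=0$, define

$$\lambda_t=1+\min(G_t,H_t),\qquad G_t=G_{t+1}+\alpha_t\lambda_{t+1},\qquad H_t=H_{t+1}+\beta_t\lambda_{t+1}. \tag{14}$$

Let $W_t(D)=D_+^2/G_t+D_-^2/H_t$. Here and below, $0/0=0$, and a positive number divided by 0 is $+\infty$.

The policy keeps track of $D_t$, the expected gain still to be earned. For a target mean $z$, set $D_0=z-\Gamma_0x_0$ and

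$$u_t^*=\frac{\lambda_{t+1}}{\Gamma_{t+1}}\left[\frac{(D_t)_+}{G_t}k_t^++\frac{(D_t)_-}{H_t}k_t^-\right], \tag{15}$$

$$D_{t+1}=D_t-\Gamma_{t+1}\Big[p_t+\Big(1-\frac1{\lambda_{t+1}}\Big)(P_t-p_t)\Big]'u_t^*. \tag{16}$$

**Theorem 4** *With a riskless asset and closed cones, $F(z)=W_0(z-\Gamma_0x_0)$. If this value is finite, policy (15)–(16) is admissible, has mean $z$ under every $Q\in\mathcal M$, and has worst variance $F(z)$.*

*If $G_0>0$, the efficient frontier is*

$$Var(x_T)=\frac{(E(x_T)-\Gamma_0x_0)^2}{G_0}\qquad\text{for }E(x_T)\ge\Gamma_0x_0. \tag{17}$$

*Problems $(P1(\sigma))$, $(P2(\epsilon))$ and $(E(w))$ are then solved by $D_0=\sqrt{\sigma G_0}$, $D_0=(\epsilon-\Gamma_0x_0)_+$ and $D_0=G_0/(2w)$, respectively.*

*If the cones are convex, then $\sup_QF_Q(z)=F(z)$ for every $z$ interior to $\{F<\infty\}$.*

**Proof** *The weights.* We show by backward induction that

$$\psi_t(x)=\Gamma_t^2\Big[\frac{x_+^2}{1+H_t}+\frac{x_-^2}{1+G_t}\Big],\qquad\text{so that }c_t=\frac{\Gamma_t^2}{\lambda_t}.$$

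Let $x>0$, and substitute $\Gamma_{t+1}u=\Gamma_tx\,v$ with $v\in U_t$. Then

$$\frac{\varphi_t(x)}{\Gamma_t^2x^2}=\inf_{v\in U_t}\Big[\frac{(1+p_t'v)_+^2}{1+H_{t+1}}+\frac{(1+p_t'v)_-^2}{1+G_{t+1}}+\frac{v'\Sigma_tv}{\lambda_{t+1}}\Big].$$

By the definition of $\beta_t$, we have $1\le(1+p_t'v)_++\sqrt{\beta_t\,v'\Sigma_tv}$. The Cauchy–Schwarz inequality shows that the bracket is at least

$$\frac1{1+H_{t+1}+\beta_t\lambda_{t+1}}=\frac1{1+H_t}.$$

Equality holds at $v=\lambda_{t+1}k_t^-/(1+H_t)$. The case $x<0$ is the same, with $\alpha_t,G_t,k_t^+$ in place of $\beta_t,H_t,k_t^-$.

*The optimal plan.* For a plan, put $v_t=\Gamma_{t+1}\bar u_t$ and $D=m_T-\Gamma_0x_0$. Then $D=\sum_tp_t'v_t$ and $C=\sum_tv_t'\Sigma_tv_t/\lambda_{t+1}$. If $D>0$, then

$$D\le\sum_t\sqrt{\alpha_t\,v_t'\Sigma_tv_t}\le\sqrt{G_0C}.$$

When $G_0>0$, equality holds for $v_t=D\lambda_{t+1}k_t^+/G_0$. The case $D<0$ is symmetric, and $D=0$ is reached at zero cost. This proves the formula for $F$.

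*The policy.* Fix $Q\in\mathcal M$. Now put $v_t=\Gamma_{t+1}u_t^*$ and $\xi_t=(P_t-p_t)'v_t$. We claim that if $W_t(D_t)<\infty$, then $W_{t+1}(D_{t+1})<\infty$ and

$$E\big[W_{t+1}(D_{t+1})+\xi_t^2/\lambda_{t+1}^2\,\big|\,\mathcal F_t\big]\le W_t(D_t). \tag{18}$$

The case $D_t=0$ is immediate. By symmetry assume $D_t>0$, so that $G_t>0$. Write $\lambda=\lambda_{t+1}$. By (14)–(16),

$$D_{t+1}=d-\frac{\lambda-1}{\lambda}\xi_t,\qquad d=\frac{D_tG_{t+1}}{G_t},\qquad V:=E(\xi_t^2\mid\mathcal F_t)=\frac{D_t^2\lambda^2\alpha_t}{G_t^2}.$$

Moreover, $W_{t+1}(d)=D_t^2G_{t+1}/G_t^2$ is finite.

If $\lambda=1$, then $D_{t+1}=d$. If $\lambda>1$, then $W_{t+1}$ is finite everywhere, and its derivative is Lipschitz with constant $2/(\lambda-1)$. Since $E(\xi_t\mid\mathcal F_t)=0$, both cases give

$$E[W_{t+1}(D_{t+1})\mid\mathcal F_t]\le W_{t+1}(d)+\frac{\lambda-1}{\lambda^2}V.$$

The left side of (18) is therefore at most

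$$W_{t+1}(d)+\frac V\lambda=\frac{D_t^2(G_{t+1}+\alpha_t\lambda)}{G_t^2}=W_t(D_t),$$

which proves the claim.

Consequently (15) is well defined at every time, and $W_T(D_T)<\infty$ forces $D_T=0$. Each $u_t^*$ is a nonnegative multiple of $k_t^+$ or of $k_t^-$, so it lies in $U_t$. It is square integrable by induction. From (1) and (16),

$$\Gamma_{t+1}x_{t+1}+D_{t+1}=\Gamma_tx_t+D_t+\xi_t/\lambda_{t+1}.$$

Hence $x_T=z+\sum_t\xi_t/\lambda_{t+1}$, where the summands are martingale differences. Thus $E_Q(x_T)=z$, and summing (18) gives $Var_Q(x_T)\le W_0(D_0)=F(z)$.

By Theorem 1, the nominal plan of this policy ends at $z$, and its worst variance is at least $F(z)$. Theorem 1 also shows that no admissible policy improves on the pairs $(z,F(z))$. Optimizing over $z$ gives (17) and the three values of $D_0$. Finally $F_Q\le F$, so Theorem 3(ii) gives the last statement. Q.E.D.

Suppose that $\alpha_t=\alpha$ and $\beta_t=\beta$ in every period. Then (14) gives

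$$G_0=\alpha\sum_{j=0}^{T-1}\big(1+\min(\alpha,\beta)\big)^j. \tag{19}$$

Without constraints, $\alpha=\beta=B/(1-B)$, where $B$ is the common value of the $B_t$, and $G_0=(1-B)^{-T}-1$ as in [14]. With no shorting and nonnegative risk premia, $\beta=0$ and $G_0=T\alpha$. For $\alpha>0$, the guaranteed squared Sharpe ratio therefore grows exponentially in $T$ exactly when some feasible position has a negative expected excess return.

## 6 Utility Functions and Intermediate Dates

Let $J(E,V)$ be a continuous utility function of the mean and the variance, nondecreasing in $E$ and nonincreasing in $V$.

**Theorem 5** *Under (A), under (B), or in the setting of Section 5,*

$$\sup_{\text{admissible policies}}\ \inf_{Q\in\mathcal M}J\big(E_Q(x_T),Var_Q(x_T)\big)=\sup_{z:\,F(z)<\infty}J(z,F(z)).$$

**Proof** For an admissible policy, take the laws of Theorem 1 and pass to a subsequence along which the variances converge. The limit is at least $F(m_T)$, so the worst utility is at most $J(m_T,F(m_T))$. Conversely, let $F(z)<\infty$ and $\delta>0$. Theorem 2 or Theorem 4 supplies a policy with mean $z$ and variance at most $F(z)+\delta$ under every law. Let $\delta\to0$. Q.E.D.

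Under (A) or (B), the gains $K_t$ do not depend on the horizon, and the same condition holds for each shorter horizon. A law on a shorter horizon extends to $\mathcal M$ by appending independent returns. Theorems 1 and 2 therefore apply at every date.

It follows that, if a policy is admissible for every horizon up to $T$, the policy (6) of its nominal plan has no smaller worst mean and no larger worst variance at all dates simultaneously. Lower bounds on intermediate means and upper bounds on intermediate variances can thus be imposed directly on the plan. Restrictions of this kind are related to the bankruptcy control of Zhu, Li and Wang [21].

## 7 Illustrative Cases

**Example 1** *Take the three risky securities A, B, C of Example 1 in [14], with $T=4$, and forbid short sales of B and C.*

Use A as security 0 and take $L_t=\{0\}$. Then $a_t=1.162$, $A_t=1.3648$ and $b_t=(0.1017,\,0.0766)'$, so (B) holds. The frontier is obtained by minimizing

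$$\sum_{t=0}^31.3648^{\,3-t}q_t(m_t,\bar u_t),\qquad m_{t+1}=1.162\,m_t+0.084\,\bar u_t^1+0.066\,\bar u_t^2,$$

over eight nonnegative variables, subject to $m_4\ge\epsilon$. The optimal holdings of B and C are fixed in advance. The reduction remains exact if lot sizes are imposed as well.

**Example 2** *Add the riskless return 1.04, as in Example 2 of [14], and forbid short sales of all three risky securities. Let $x_0=1$.*

Here $B_t=0.593817$, and both $p_t$ and $\Sigma_t^{-1}p_t$ have positive entries. Hence $\alpha_t=B_t/(1-B_t)=1.4619$ and $\beta_t=0$. By (17) and (19),

$$Var(x_4)=0.1710\,[E(x_4)-1.1699]^2.$$

The unconstrained coefficient is 0.02798. The constraint costs nothing in a single period, yet over four periods it multiplies the guaranteed variance by about six.

**Example 3** *Take a riskless asset and two risky securities with $p_t=(0.10,\,-0.05)'$ and $\Sigma_t=0.04I$. Let $U_t=\mathbb R_+^2$ and $T=10$.*

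Then $\alpha=0.25$, $\beta=0.0625$ and $G_0=3.334$. Removing the second security lowers $G_0$ to 2.5. That security is never held along the nominal path of an efficient policy (15). It improves the guarantee because it can offset a large favorable surprise.

**Example 4** *Two cases with $T=2$, $n=1$ and $s_t=1$ show the limits of the results.*

First, two moments do not determine the frontier for a known law. Let $U_t=[0,\infty)$, $p_t=0.1$ and $\Sigma_t=0.04$, and let $D=z-x_0>0$. Theorem 4 gives $\sup_QF_Q(z)=2D^2$. Now let the $P_t$ be independent and equal to $-0.1$ or $0.3$ with equal probabilities. The unconstrained optimal policy is $u_t=2(\gamma-x_t)$ for some $\gamma>x_0$. It never sells short, because $\gamma-x_{t+1}=(1-2P_t)(\gamma-x_t)>0$. For this law, $F_Q(z)=16D^2/9$.

Second, the bound of Theorem 1 is not attained for every constraint. Let $U_0=\{1\}$, $p_0=0$ and $\Sigma_0=1$. Let $U_1=\{0\}\cup\{|u|\ge10\}$ and $p_1=\Sigma_1=1$. Then $c_1=1/2$ and $F(x_0)=1/2$. Suppose $P_0=\pm1$ with equal probabilities. A policy with $u_1=0$ in both states has variance 1, and any other policy has variance at least $E(u_1^2)\ge50$.

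## 8 Conclusions

The solution of Li and Ng has been extended to constrained investment, in the worst-case sense and from the same means and covariances. Under (A) or (B), a deterministic program and an affine policy solve the problem, with no need for convexity or a riskless asset. With a riskless asset and closed cones, the policy and the frontier follow from the scalar recursion (14). For convex constraints of these kinds, the variance guarantee at an interior mean is sharp even for an investor who is told the law in advance.

The worst cases used here involve rare and very large returns. It remains open to find the exact frontier when the support or a higher moment of the returns is also restricted, or when the constraints depend on current wealth, as in the no-borrowing setting common in the classical multi-period literature (see, for example, [12]).
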